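# The Optimal Robust Accuracy of Error Correction Output Codes against Weight-errors: A Broadcast Channel Point of View

Claude

*Autonomous unpublished manuscript*

## Abstract

An error correction output code (ECOC) can protect a deep neural network (DNN) whose weights are noisy. Existing theory gives a sufficient condition for a given code to preserve a prediction, but does not say what the best code can achieve. We determine this limit for learning random labels on top of given hidden layers, with Gaussian weight-errors in every layer. Let $\Sigma$ and $\Gamma$ be the signal and noise covariances of the last hidden layer, and let $\lambda$ be the noise variance added by the output layer. For $N$ examples, $C$ classes and code length $m$, the best accuracy over all codes, decoders and training rules is asymptotically

$$\min\Big\{1,\ \frac{m\,\ln\det\big(I+(\Gamma+\lambda I)^{-1}\Sigma\big)}{2N\ln C}\Big\}.$$

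Here the width and then $C$ tend to infinity, with $\ln C\ll m\le C^{1+o(1)}$. The formula holds at any fixed depth, for Lipschitz activations and arbitrary hidden weights of bounded norm. It is attained in one pass over the data by a binary code with several codewords per class. In contrast, when $m\gg C\ln C$, every classical ECOC has vanishing accuracy at the same load, however it is trained.

## 1 Introduction

Dietterich and Bakiri [1] introduced ECOCs by viewing a learned predictor as a noisy channel through which a label must pass. The analogy becomes literal on analog accelerators, where every stored weight is perturbed. Yu, Jing, Lyu, Wen and Yan [2] began the theory of this setting. They asked why ECOCs work, how well they can work, and how the best ones should be designed. Their perturbation bound shows that large normalized distance is sufficient for robustness, and it leads to codes with nearly orthogonal codewords.

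For a communication channel, such questions are settled by a coding theorem: a bound that holds for every code, and a code that meets it. A network presents two further obstacles. First, one weight matrix serves all examples, so the codeword written for one example disturbs the others. Second, errors in hidden layers pass through nonlinearities, and a training rule might exploit the resulting non-Gaussian noise.

**Contributions:** We overcome both obstacles and prove a coding theorem for the output layer of a given network.

- We bound the robust accuracy of every code, decoder and training rule by a log-determinant of the network's feature covariances (Theorem 1). The main step shows that no training rule gains from the non-Gaussianity of hidden errors (Lemma 1).
- We attain this bound with a binary code and a one-pass training rule (Theorem 2). One explicit choice is the Hadamard code multiplied by algebraic masks. The rule selects, for each example, a codeword that already agrees with the interference from earlier examples.
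- We show that long codes with one codeword per class are far from optimal (Proposition 1).

## 2 Related Works

**Error Correction Output Codes** Yu *et al.* [2] work in the neural tangent kernel regime, where all layers are trained, and give no bound valid for all codes. Escalera *et al.* [3] give a class several codewords in order to split it into easier subclasses. Isik *et al.* [4] design codes for storing trained weights on noisy memory. In our setting the weights are used while noisy, and only the output is decoded.

**Storage Capacity** Random labels have been the standard test of a layer's capacity since Cover and Gardner [5, 6]. The closest sharp result is due to Barnfield *et al.* [7]; see also [8, 9]. With isotropic Gaussian features, Gaussian codewords, one example per class and no noise, a linear layer stores exactly $1/2$ nat per weight. We treat a different regime, with many examples per class. We optimize over the code and allow deep nonlinear features with errors in every layer.

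**Broadcast Channels** We regard the examples as receivers of one transmitted signal, the weight matrix. Costa [10] showed that interference known to a transmitter is harmless. Liu and Viswanath [11] achieved this by choosing opportunistically among orthogonal pulses. Successive cancellation and Sato's bound [12] give the sum capacity of Gaussian broadcast channels [13, 14]. We use all of these ideas. Those theorems assume additive Gaussian noise and a separate codebook and decoder for each receiver. Here the noise is non-Gaussian and depends on the transmitted signal, and unboundedly many receivers share one finite codebook and one decoder.

**Gaussian Equivalence** Universality theorems for nonlinear features concern particular classes of estimators or assume delocalized weights [15]. To cover every training rule, we combine Eldan's measure decomposition [16], in the form of El Alaoui and Montanari [17], with a second-order Poincaré argument in the style of Chatterjee [18].

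## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\circ$ for the entrywise product, and $N\asymp n$ when $N/n$ is bounded above and away from zero.

### 3.1 Weight-error Model

An input $x_0$ is a function of a standard Gaussian vector $\alpha$. The hidden layers compute

$$x_l=\psi\big((U_l+\Delta_l)x_{l-1}+b_l\big),\qquad l=1,\dots,L-1. \tag{1}$$

The weights $U_l,b_l$ are fixed before the data are drawn. They may be random or pretrained. The errors $\Delta_l$ are Gaussian, and we collect their standardized entries in a vector $\beta$. Write $F(\alpha,\beta)=x_{L-1}\in\mathbb R^n$.

The output layer is a matrix $W\in\mathbb R^{m\times n}$ with $\|W\|_F^2\le m$. Its error $\Delta$ has independent $\mathcal N(0,\sigma^2/n)$ entries, so the fixed number $\sigma>0$ is the relative size of the errors. Define

$$\phi=\mathbb E_\beta F,\quad \xi=F-\phi,\quad \mu=\mathbb E\phi,\quad \Sigma=\operatorname{Cov}\phi,\quad \Gamma=\operatorname{Cov}\xi,\quad \lambda=\sigma^2\,\mathbb E\|F\|^2/n,$$

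and

$$\mathcal I=\tfrac12\ln\det\big(I+(\Gamma+\lambda I)^{-1}\Sigma\big). \tag{2}$$

### 3.2 Error Correction Output Codes (ECOCs)

The data consist of independent inputs $\mathcal X=(\alpha_1,\dots,\alpha_N)$ and labels $y_1,\dots,y_N$, drawn uniformly from $[C]$ independently of each other and of $\mathcal X$. A *training rule* is any randomized map from the data to $W$. The errors are drawn afterwards, and example $i$ produces

$$Y_i=(W+\Delta)F(\alpha_i,\beta).$$

We write $\phi_i,\xi_i$ for the values of $\phi,\xi$ on this example. A *decoder* is any measurable map $D:\mathbb R^m\to[C]$ chosen without seeing the labels. The *robust accuracy* is

$$\mathrm{Acc}=\frac1N\sum_{i=1}^N\mathbb P\big(D(Y_i)=y_i\big).$$

Let $\mathrm{Acc}^*$ be its supremum over training rules and decoders. A *classical ECOC* has one codeword per class and decodes to the nearest codeword, breaking ties by index. We say that the *load* is $R>0$ if $N=\lfloor Rm\mathcal I/\ln C\rfloor$.

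## 4 Theoretical Results

### 4.1 Assumptions

We consider a sequence of networks indexed by the width $n$. All results use the following two assumptions.

**Assumption 1.** *$F$ is locally Lipschitz, the dimensions of $\alpha$ and $\beta$ are at most polynomial in $n$, and the Jacobian satisfies $\sup_n\mathbb E\|\nabla F\|^p<\infty$ for every $p\ge1$.*

**Assumption 2.** *For some constant $B$, we have $\mathbb E\|F\|^2\le Bn$ and $\operatorname{tr}\Sigma\ge n/B$.*

Assumption 1 and the first half of Assumption 2 hold for (1) at any fixed depth under the following conditions:

- $\psi$ and $\alpha\mapsto x_0$ have bounded Lipschitz constants;
- the widths, $\dim\alpha$, $\|b_l\|^2$ and $\mathbb E\|x_0\|^2$ are $O(n)$;
- $\|U_l\|=O(1)$, and $\Delta_l$ has i.i.d. centered entries of variance $O(1/n)$.

Indeed, the chain rule bounds $\|\nabla F\|$ and $\|F\|/\sqrt n$ by polynomials in $\|\Delta_l\|$ and $\|x_0\|/\sqrt n$, whose moments are bounded. The second half of Assumption 2 says that the features vary with the input.

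By the Poincaré inequality, $\|\Sigma\|$ and $\|\Gamma\|$ are bounded. Hence $\lambda\asymp1$ and $\mathcal I\asymp n$. Fix an integer $\kappa\ge1$ with $\|\Sigma\|\le\kappa\lambda$ for all $n$.

### 4.2 The Limit of Classical ECOCs

A counting argument in the manner of [5] shows that classical codes cannot make full use of a long output layer.

**Proposition 1.** *Fix the load $R$, and let $C\to\infty$ with $m/(C\ln C)\to\infty$. Then any classical ECOCs, with any training rules, satisfy $\lim_{C}\limsup_{n}\mathrm{Acc}=0$.*

### 4.3 The Limit of All ECOCs

We first show that any trained output layer splits into a part that carries little information and a part that sees Gaussian noise.

**Lemma 1** (Gaussian equivalence for every training rule). *Fix $C,m$ and $\delta>0$, and let $N\asymp n$. For any training rule there is a random matrix $O$, obtained by adding independent noise to $W$, with mutual information $I(W;O\mid\mathcal X)\le\delta mn$ and the following property. Put $W_2=\mathbb E[W\mid O,\mathcal X]$, $W_1=W-W_2$ and $V=W_1\Gamma W_1^T$. Let $d_i$ be the total variation distance between the conditional laws, given $(\mathcal X,y,W,O)$, of $Y_i$ and of*

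$$W_1\phi_i+W_2F(\alpha_i,\beta)+(V+\lambda I)^{1/2}g, \tag{3}$$

*where $g\sim\mathcal N(0,I_m)$ is independent. Then $N^{-1}\sum_i\mathbb E\,d_i\to0$.*

**Theorem 1** (Upper bound). *For every $C\ge2$, $m\ge1$ and load $R$,*

$$\limsup_{n\to\infty}\mathrm{Acc}^*\le\frac1R+\frac1{\log_2C}.$$

*This holds even if the decoder is also given $i$ and all the inputs.*

The next theorem refers to the codes and training rule of Section 5.

**Theorem 2** (Achievability). *Fix $\varepsilon\in(0,1)$ and a good family of masked codes. For every sufficiently large $C$ in the family, if $N\asymp n$ and $N\ln C\le(1+\varepsilon)^{-6}m\mathcal I$, then the rule of Section 5.3 has $\liminf_n\mathrm{Acc}\ge1-\varepsilon$.*

**Corollary 1** (Main result). *Fix the load $R$, and let $C\to\infty$ with $m/\ln C\to\infty$ and $m\le C^{1+o(1)}$. Then*

$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \big|\mathrm{Acc}^*-\min\{1,1/R\}\big|=0.$$

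*The optimum is attained by binary codes that do not depend on $n$ or the data, and that depend on the network only through $\kappa$.*

**Remark 1.** Each output neuron is thus worth exactly $\mathcal I$ nats. Depth, activation, hidden weights and error scales matter only through this number.

**Remark 2.** The vector $\beta$ may also contain a perturbation of the input. The $\alpha_i$ are then cluster centers, and $\mathrm{Acc}$ is the test accuracy on fresh samples from a mixture of $N$ labeled clusters.

## 5 ECOC Constructions

### 5.1 Masked Codes

Take base words $h_1,\dots,h_C$ and masks $r_1,\dots,r_{C^\kappa}$ in $\{\pm1\}^m$. Class $c$ owns the codewords $u_{c,k}=h_c\circ r_k$. The decoder is

$$D(Y)=\arg\max_{c}\ \max_{k}\ \frac{\langle u_{c,k},Y\rangle}{\sqrt{2m\ln(Ck)}}. \tag{4}$$

We call the ratio in (4) the *score* of $u_{c,k}$. Different examples will need different numbers of masks, and the denominator lets one decoder serve them all.

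A family of such codes, with $C\to\infty$, is *good* if $m/\ln C\to\infty$ and, for some $\eta\to0$,

$$|\langle u_{c,k},u_{c',k'}\rangle|\le\eta m\ \text{ for }(c,k)\ne(c',k'),\qquad H:=\frac1C\sum_ch_ch_c^T\preceq(1+\eta)I. \tag{5}$$

### 5.2 Two Good Families

**Method 1: Masked Hadamard codes.** Let $m=C$ be a power of two. Index coordinates and classes by the field $\mathbb F_C$, and enumerate $\mathbb F_C^\kappa$ in any order to index the masks. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, set

$$h_c(t)=(-1)^{\operatorname{Tr}(ct)},\qquad r_k(t)=(-1)^{\operatorname{Tr}(k_1t^3+k_2t^5+\dots+k_\kappa t^{2\kappa+1})}.$$

The $h_c$ form a Hadamard code, so $H=I$. The $u_{c,k}$ form an extended dual BCH code. Weil's bound [19, Theorem 5.38] states that $|\sum_t(-1)^{\operatorname{Tr}f(t)}|\le(\deg f-1)\sqrt C$ for polynomials $f$ of odd degree. Hence (5) holds with $\eta=2\kappa/\sqrt C$.

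**Method 2: Random codes.** If $\ln C\ll m\ll C$, draw all entries of the base words and masks independently and uniformly. The product of two codewords with different indices is uniform, so Hoeffding's inequality and a union bound give the first part of (5). The second follows from the standard estimate $\|H-I\|=O(\sqrt{m/C})$. Fix a realization satisfying both.

### 5.3 Training

**Targets.** Suppose an example with label $y$ currently produces the output $S\in\mathbb R^m$. Given $K\le C^\kappa$, let $u_c(S)$ maximize $\langle u_{c,k},S\rangle$ over $k\le K$, and let $\bar u(S)=C^{-1}\sum_cu_c(S)$. The example's target is

$$z_K(y,S)=\frac{u_y(S)-\bar u(S)}{\sqrt{1+\eta}}+\zeta,\qquad \zeta\sim\mathcal N(0,I-M_K). \tag{6}$$

Here $M_K$ is the covariance of the first term when $y$ is uniform and $S$ is an independent standard Gaussian vector. The *filler* $\zeta$ is drawn afresh for each example and makes the target isotropic.

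To see that $M_K\preceq I$, note that $h_c\circ S$ has the same law as $S$. The selected mask therefore has the same second moment matrix $P_K$ for every class, and $P_K$ has unit diagonal. By the Schur product theorem,

$$\mathbb E\,u_y(S)u_y(S)^T=H\circ P_K\preceq(1+\eta)I.$$

Subtracting $\bar u(S)$ only decreases this matrix.

**Parameters.** We use only matrices $W$ with $W\mu=0$. In this subsection and in the proof of Theorem 2, the objects $\phi,\xi,\Sigma,\Gamma$ are therefore projected onto $\mu^\perp$, while $\lambda$ is unchanged. By eigenvalue interlacing, this replaces $\mathcal I$ by $\mathcal I_0=\mathcal I+O(1)$.

Put $\Lambda=\Gamma+\lambda I$, $J=\lceil\kappa/\varepsilon\rceil$, and

$$f_t=\operatorname{tr}\big[\Sigma(\Lambda+\tfrac tJ\Sigma)^{-1}\big],\qquad t=0,\dots,J.$$

Split the examples into consecutive batches $\mathcal B_1,\dots,\mathcal B_J$ of sizes $N_t=\lfloor Nf_{t-1}/(f_0+\dots+f_{J-1})\rfloor$, ignoring the fewer than $J$ left over. Set

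$$A_t=\frac a{\sqrt{N_t}}\big(\Lambda+\tfrac tJ\Sigma\big)^{-1},\qquad Q_t=N_tA_t\Sigma A_t,$$

where $a>0$ is chosen so that $\sum_t\operatorname{tr}Q_t=1/(1+\varepsilon)$. Finally, let

$$p_t=\operatorname{tr}(Q_t\Sigma),\qquad q_t=\operatorname{tr}(Q_t\Gamma),\qquad \gamma_t=\operatorname{tr}(A_t\Sigma),$$

$$v_s=\sum_{t<s}p_t,\qquad \nu_s=\lambda+\sum_tq_t+\sum_{t\ge s}p_t,\qquad K_s=\lceil C^{v_s/\nu_s}\rceil.$$

For an example in batch $s$, the number $\gamma_s$ is its signal gain. The disturbance already known when it is trained has variance $v_s$, and the rest has variance $\nu_s$.

**Updates.** Start from $W^{(0)}=0$. For $s=1,\dots,J$, set

$$W^{(s)}=W^{(s-1)}+\sum_{j\in\mathcal B_s}z_j(A_s\phi_j)^T,\qquad z_j=z_{K_s}\big(y_j,W^{(s-1)}\phi_j\big). \tag{7}$$

Return $W^{(J)}$ if $\|W^{(J)}\|_F^2\le m$, and zero otherwise.

## 6 Examples

Corollary 1 gives $\mathcal I/n$ nats per output weight. We evaluate this quantity in three cases.

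**Error-free hidden layers.** Here $\mathcal I=\frac12\ln\det(I+\Sigma/\lambda)$. By concavity this is at most $\frac n2\ln(1+\sigma^{-2})$, the Shannon capacity of $n$ noisy weights, with equality only for centered isotropic features. So counting the information in the weights does not give the right answer in general, even without hidden errors.

**Deep linear networks.** Take $x_0=\alpha\in\mathbb R^n$, the identity activation, orthogonal $U_l$, no biases, and error variance $\sigma^2/n$ in all $L$ layers. Then $\Sigma=I$ and $\Gamma+\lambda I=((1+\sigma^2)^L-1)I$, so

$$\mathcal I/n=-\tfrac12\ln\big(1-(1+\sigma^2)^{-L}\big).$$

The perturbation bound of [2] contains the factor $(1+\sigma^2)^{L/2}$. For these networks, Theorem 1 shows that no code avoids a corresponding exponential cost in depth.

**One ReLU layer.** In the same setting, take $L=2$ and the ReLU activation. The hidden coordinates are exchangeable, so $\Sigma$ and $\Gamma$ are scalar up to rank one. Put $\rho=1/(1+\sigma^2)$ and $k=\big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\big)/\pi$. The arc-cosine kernel formula gives

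$$\frac{\mathcal I}n\to\frac12\ln\frac{1+\sigma^2-1/\pi}{1+\sigma^2-k}.$$

At $\sigma=0.1$ this is about $2.57$ bits per output weight.

## 7 Conclusion

We determined the best robust accuracy that output coding can give a fixed network under weight-errors, and constructed binary codes that attain it. Near-orthogonality, the design principle of [2], remains part of the construction. The further ingredient is a choice of codeword for each example, which removes the cost of interference from earlier examples.

## A Supplementary Material

### A.1 Proofs for Theoretical Results

The symbol $\lesssim$ hides constants that do not depend on $n$. Besides textbook inequalities, we use the following four facts. In them, $\theta,\theta',Z$ are independent standard Gaussian vectors.

- **(T1)** [20] For $p\ge2$, $\|f(\theta)-\mathbb Ef\|_{L^p}\le B_p\big\|\,\|\nabla f(\theta)\|\,\big\|_{L^p}$, where $B_p$ depends only on $p$.
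- **(T2)** [18] With $\theta_s=s\theta+\sqrt{1-s^2}\,\theta'$, we have $\operatorname{Cov}(f(\theta),h(\theta))=\int_0^1\mathbb E\langle\nabla f(\theta_s),\nabla h(\theta)\rangle\,ds$.
- **(T3)** [21] For symmetric $d\times d$ matrices $H_k$ and independent standard Gaussian or Rademacher $z_k$, we have $(\mathbb E\|\sum_kz_kH_k\|^4)^{1/4}\lesssim\sqrt{\ln(2d)}\,\|\sum_kH_k^2\|^{1/2}$.
- **(T4)** [17, Eq. (2.25)] For a bounded random vector $W$ independent of $Z$, and $O_s=W+Z/\sqrt s$, we have $\frac d{ds}\mathbb E\operatorname{tr}\operatorname{Cov}(W\mid O_s)=-\mathbb E\|\operatorname{Cov}(W\mid O_s)\|_F^2$.

Let $X=(\phi-\mu,\xi)$. It is centered, its two blocks are uncorrelated, and the norm of its Jacobian has bounded moments. If $X'$ is an independent copy, (T1) and Hölder's inequality give, for every fixed $p$,

$$\|\langle w,X\rangle\|_{L^p}\lesssim\|w\|,\qquad \|X^TAX-\mathbb EX^TAX\|_{L^p}+\|X^TAX'\|_{L^p}\lesssim\sqrt n\,\|A\|. \tag{8}$$

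In particular, $\sigma^2\|F\|^2/n-\lambda$ is $O(n^{-1/2})$ in every $L^p$.

#### A.1.1 Proof of Proposition 1

Condition on $(\mathcal X,\beta)$, which is independent of the labels. A classical ECOC predicts the maximizer of $C$ affine functions of $F(\alpha_i,\beta)$. The vector of $N$ predictions is therefore determined by the signs of at most $M=NC^2$ linear forms in $d=C(n+1)$ variables.

For large $C$ we have $M\ge d$, and there are at most $\sum_{k\le d}2^k\binom Mk\le(2eM/d)^d$ sign patterns. Fano's inequality, summed over the independent labels, gives

$$N(\mathrm{Acc}\cdot\ln C-\ln2)\le C(n+1)\ln(2eNC/n).$$

Since $N\ln C\sim Rm\mathcal I$ and $\mathcal I\asymp n$, it follows that

$$\limsup_n\mathrm{Acc}\le O\big(C\ln(mC)/m\big)+1/\log_2C.$$

The right side tends to zero. ∎

#### A.1.2 Proof of Lemma 1

**Step 1: Side information.** Let $O=W+Z/\sqrt{nt}$, where $Z$ is a standard Gaussian matrix and $t\in[\delta,2\delta]$. The Gaussian channel bound gives

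$$I(W;O\mid\mathcal X)\le\tfrac{mn}2\ln(1+t)\le\delta mn.$$

Regard $W$ as a vector in $\mathbb R^{mn}$. Its conditional covariance has trace at most $m$. By integrating (T4), we can therefore choose $t$ so that

$$\mathbb E\|\operatorname{Cov}(W\mid O,\mathcal X)\|_F^2\le m/(\delta n). \tag{9}$$

Fix $u\in\mathbb R^m$, and put $w_1=W_1^Tu$ and $w_2=W_2^Tu$. Both have bounded norm. Observe that

$$W_1=-\big(Z-\mathbb E[Z\mid O,\mathcal X]\big)/\sqrt{nt}.$$

Let $q$ be any seminorm on $\mathbb R^n$ that depends only on $(\mathcal X,\beta)$. Jensen's inequality gives, for $p\ge1$,

$$\mathbb E\,q(w_1)^p\lesssim\mathbb E\,q(z/\sqrt n)^p,\qquad z\sim\mathcal N(0,I_n)\text{ independent}. \tag{10}$$

**Step 2: Smoothing.** Write $\theta=(\alpha,\beta)$ and $\rho=1-n^{-1/2}$. Define

$$\bar F(\theta)=\mathbb E_{\theta'}F(\theta_\rho),\qquad \bar\xi=\bar F-\mathbb E_\beta\bar F,\qquad \bar\Gamma=\operatorname{Cov}\bar\xi.$$

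The norm $\|\nabla\bar F\|$ has bounded moments. The Hermite expansion and the inequality $(1-\rho^k)^2\le k(1-\rho)$ give

$$\mathbb E\|\xi-\bar\xi\|^2\le\mathbb E\|F-\bar F\|^2\le(1-\rho)\,\mathbb E\|\nabla F\|_F^2\lesssim\sqrt n.$$

Apply (10) to the seminorms $|\langle w,\xi_i-\bar\xi_i\rangle|$ and $(\mathbb E_\theta\langle w,\xi-\bar\xi\rangle^2)^{1/2}$. Uniformly in $i$, this yields

$$\mathbb E\langle w_1,\xi_i-\bar\xi_i\rangle^2\to0,\qquad \mathbb E|w_1^T(\Gamma-\bar\Gamma)w_1|\to0. \tag{11}$$

Let $H_k(\theta)$ be the Hessian of the $k$-th coordinate of $\bar F$. For a unit vector $e$, Gaussian integration by parts gives

$$H_ke=\rho^2(1-\rho^2)^{-1/2}\,\mathbb E_{\theta'}\big[\partial_eF_k(\theta_\rho)\,\theta'\big].$$

By Bessel's inequality, $\sum_k\|H_ke\|^2\le\sqrt n\,\mathbb E_{\theta'}\|\nabla F(\theta_\rho)\|^2$. This bounds $\|\sum_kH_k^2\|$.

Consider the seminorm $q_H(w)=(\mathbb E_\theta\|\nabla^2\langle w,\bar F\rangle\|^4)^{1/4}$. By (10) and (T3),

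$$\mathbb E\,q_H(w_1)\lesssim n^{-1/4}\sqrt{\ln n}. \tag{12}$$

**Step 3: Two error terms.** Define the matrices

$$T(\theta)=\int_0^1\mathbb E_{\beta'}\nabla_\beta\bar F(\alpha,\beta_s)\,ds,\qquad \tau=T(\nabla_\beta\bar F)^T,\qquad \tau'=T(\nabla_\beta F)^T.$$

Their norms have bounded moments, and $\mathbb E\tau=\bar\Gamma$ by (T2). Let $\tau_i,\tau_i'$ be their values at $(\alpha_i,\beta^{(i)})$, where the $\beta^{(i)}$ are independent copies of $\beta$. We claim that

$$\frac1N\sum_i\mathbb E\Big[|w_1^T(\tau_i-\bar\Gamma)w_1|+|w_1^T\tau_i'w_2|\Big]\to0. \tag{13}$$

For the second term, condition on $(O,\mathcal X,\beta^{(i)})$. Then $\tau_i'w_2$ is fixed and $w_1$ is centered. The conditional second moment of $w_1^T\tau_i'w_2$ is at most

$$\|\operatorname{Cov}(W\mid O,\mathcal X)\|\,\|u\|^2\,\|\tau_i'w_2\|^2.$$

So this term vanishes by (9) and Cauchy–Schwarz.

For the first term, fix $w$. The quantity $w^T\tau w$ is an average over $s$ and $\beta'$ of

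$$\big\langle\nabla_\beta\langle w,\bar F\rangle(\alpha,\beta_s),\ \nabla_\beta\langle w,\bar F\rangle(\alpha,\beta)\big\rangle.$$

The gradient of this expression in $(\alpha,\beta,\beta')$ is a sum of two products of a Hessian and a gradient. By (T1) and Hölder's inequality,

$$\mathbb E_\theta|w^T(\tau-\bar\Gamma)w|\lesssim\|w\|\,q_H(w). \tag{14}$$

Since $w_1$ depends on the inputs, we also need uniform convergence in $w$. Let $X_i$ be the symmetric part of $\tau_i-\bar\Gamma$. These matrices are i.i.d. Symmetrization with Rademacher signs $\epsilon_i$, the contraction principle and (T3) give

$$\mathbb E\sup_{\|w\|\le1}\Big(\frac1N\sum_i|w^TX_iw|-\mathbb E|w^TX_1w|\Big)\le\frac2N\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\lesssim\sqrt{\frac{\ln n}N}.$$

Together with (12) and (14), this proves (13).

**Step 4: Characteristic functions.** Condition on $(\mathcal X,y,W,O)$. Put $\bar v=w_1^T\bar\Gamma w_1$ and

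$$E_r=\exp\big(\mathrm i\,r\langle w_1,\bar\xi_i\rangle+\mathrm i\langle w_2,\xi_i\rangle\big),\qquad \chi(r)=\mathbb E_\beta E_r.$$

By (T2) applied in $\beta$, with $\tau,\tau'$ evaluated at $(\alpha_i,\beta)$,

$$\chi'(r)=-\mathbb E_\beta\big[(r\,w_1^T\tau w_1+w_1^T\tau'w_2)E_r\big].$$

Integrating the derivative of $e^{r^2\bar v/2}\chi(r)$ over $[0,1]$ gives

$$|\chi(1)-e^{-\bar v/2}\chi(0)|\le\mathbb E_\beta|w_1^T(\tau-\bar\Gamma)w_1|+\mathbb E_\beta|w_1^T\tau'w_2|.$$

Choose $i$ uniformly at random. By (11) and (13), the conditional characteristic functions of $W\xi_i$ and of $W_2\xi_i+V^{1/2}g$ differ by $o(1)$ in mean, at every fixed $u$.

Add an independent $\mathcal N(0,\lambda I)$ vector to both. By Fourier inversion and dominated convergence, the supremum distance between the two densities tends to zero in mean. Both laws have second moments that are bounded in mean, by (T1) applied in $\beta$. Since $m$ is fixed, their total variation distance also tends to zero in mean.

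Finally, given $\beta$, the vector $\Delta F$ has law $\mathcal N(0,\sigma^2\|F\|^2I/n)$. By (8), its mean total variation distance from $\mathcal N(0,\lambda I)$ tends to zero. Translating by $W\phi_i$ proves the lemma. ∎

#### A.1.3 Proof of Theorem 1

We construct one observation from which the output of every example can be simulated, and then bound its information. Fix $0<\delta<\min\{1,\frac12\inf_n\lambda\}$, put $\lambda'=\lambda-\delta$, and apply Lemma 1. The constants in the $O(\delta)$ and $O(\delta n)$ terms below do not depend on $\delta$ or $n$.

**Step 1: Revealing the noise covariance.** The $m\times m$ matrix $V$ is bounded. Round it to a positive semidefinite $\hat V$ with $\|V-\hat V\|\le\delta$, taken from a finite set that does not depend on $n$. Replacing $V$ by $\hat V$ in (3) costs $O(\delta)$ in total variation.

Let $\mathcal G=(\mathcal X,O,\hat V)$. Work in an orthonormal eigenbasis of $\hat V$. Denote the eigenvalues of $\hat V+\lambda I$ by $\nu_a$ and the rows of $W_1$ by $w_a$, for $a\in[m]$. Then $w_a^T\Gamma w_a\le\nu_a-\lambda'$.

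Let $e_a$ be the least positive multiple of $\delta$ that is at least $\mathbb E[\|w_a\|^2\mid\mathcal G]$. It takes boundedly many values. Since $\mathbb E\|W_1\|_F^2\le m$, we have $\sum_a\mathbb Ee_a\le(1+\delta)m$. With $\Lambda_a=\Gamma+(\lambda'/e_a)I$,

$$\mathbb E[w_a^T\Lambda_aw_a\mid\mathcal G]\le\nu_a. \tag{15}$$

**Step 2: A virtual observation.** Put

$$\Sigma'=\Sigma+\mu\mu^T,\qquad G_a=(\Lambda_a+\Sigma')^{-1},\qquad \ell_a=1+\max_i\phi_i^TG_a\phi_i.$$

By (8) and a union bound over $i$ and the possible values of $e_a$,

$$\mathbb E\,|\ell_a-\operatorname{tr}(\Sigma'G_a)|=o(n). \tag{16}$$

Let $c_a=\nu_a/\ell_a$, and draw $\hat w_a\sim\mathcal N(w_a,c_aG_a)$ independently over $a$.

For every $i$, the number $\langle\hat w_a,\phi_i\rangle$ equals $\langle w_a,\phi_i\rangle$ plus Gaussian noise of known variance at most $\nu_a$. An observer of $(\mathcal G,\hat w)$ can add noise to raise this variance to $\nu_a$, and can then add $W_2F(\alpha_i,\beta)$ with a fresh $\beta$. The result has exactly the law (3), with $\hat V$ in place of $V$.

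By applying the decoder, this observer achieves accuracy at least $\mathrm{Acc}-O(\delta)-o(1)$. Fano's inequality, independence of the labels and data processing give

$$N\big[(\mathrm{Acc}-O(\delta)-o(1))\ln C-\ln2\big]\le\delta mn+o(n)+I(W;\hat w\mid\mathcal G). \tag{17}$$

**Step 3: Its information.** Mutual information is at most the mean relative entropy to any reference law determined by $\mathcal G$. We take the product of the laws $\mathcal N(0,c_a\Lambda_a^{-1})$. Since $\operatorname{tr}(\Lambda_aG_a)-n=-\operatorname{tr}(\Sigma'G_a)$,

$$I(W;\hat w\mid\mathcal G)\le\frac12\sum_a\mathbb E\Big[\frac{w_a^T\Lambda_aw_a}{c_a}-\operatorname{tr}(\Sigma'G_a)+\ln\det(I+\Lambda_a^{-1}\Sigma')\Big].$$

By (15) and (16), the first two terms together contribute at most $o(n)$. Replacing $\Sigma'$ by $\Sigma$ in the last term costs $O(\ln n)$. The bound becomes $\sum_a\mathbb E\Psi(e_a)+o(n)$, where

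$$\Psi(e)=\frac12\sum_{k=1}^n\ln\frac{\lambda'+e\,s_k}{\lambda'+e\,t_k}$$

and $s_k,t_k$ are the ordered eigenvalues of $\Sigma+\Gamma$ and of $\Gamma$.

Weyl's inequality gives $s_k\ge t_k$, so $\Psi$ is increasing and concave. Hence

$$\sum_a\mathbb E\Psi(e_a)\le m\Psi(1+\delta)\le m\mathcal I+O(\delta n).$$

The last step holds because $\Psi(1+\delta)$ is (2) with $\lambda$ replaced by $\lambda'/(1+\delta)$, and the derivative of (2) in $\ln\lambda$ is at most $n/2$ in absolute value.

Divide (17) by $N\ln C\sim Rm\mathcal I$. Let $n\to\infty$ and then $\delta\to0$. ∎

#### A.1.4 Proof of Theorem 2

We first analyze a single example under exactly Gaussian interference. The required signal strength will not depend on the variance $v$ of the known part.

**Lemma 2.** *Fix $\varepsilon$ and a good family. Let $y$ be uniform, $S\sim\mathcal N(0,vI)$ and $Z\sim\mathcal N(0,\nu I)$, all independent. Suppose that $\gamma,\nu>0$ and*

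$$0\le v\le\kappa\nu,\qquad C^{v/\nu}\le K\le\min\{2C^{v/\nu},C^\kappa\},\qquad m\gamma^2\ge2(1+\varepsilon)^2\nu\ln C.$$

*Let $Y=\gamma z_K(y,S)+S+Z$. With probability tending to one as $C\to\infty$, uniformly in these parameters, some codeword of class $y$ scores strictly higher than all codewords of other classes.*

*Proof.* Rescale so that $\nu=1$. Put $\ell=\sqrt{2\ln C}$ and $x=\gamma\sqrt m/\ell\ge1+\varepsilon$. The estimates below hold with probability $1-o(1)$.

A union bound gives $\max_{c,k}|\langle u_{c,k},\zeta\rangle|=O(\sqrt{m\ln C})=o(m)$. By (5) and (6),

$$\langle u_y(S),z_K\rangle\ge(1-o(1))m,\qquad \langle u_{c,k},z_K\rangle\le o(m)\quad\text{for all }c\ne y\text{ and all }k.$$

Each $\langle u_{c,k},S+Z\rangle$ has law $\mathcal N(0,m(1+v))$. With $\delta=(\ln C)^{-1/2}$, the probability that some $(c,k)$ has

$$\langle u_{c,k},S+Z\rangle>(1+\delta)\sqrt{2m(1+v)\ln(Ck)}$$

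is at most $\sum_{c,k}(Ck)^{-1-2\delta}\le C^{-2\delta}(1+\kappa\ln C)=o(1)$. So every codeword of a wrong class scores at most $\sqrt{1+v}+o(x)$.

The variables $\langle u_{y,k},S\rangle$ have pairwise correlations at most $\eta$. Slepian's comparison with equicorrelated Gaussians gives

$$\langle u_y(S),S\rangle/\sqrt m\ge\sqrt{2v\ln K}-o(\ell)\ge v\ell-o(\ell).$$

Also, $\langle u_y(S),Z\rangle/\sqrt m$ is standard normal, and $\ln(CK)\le(1+v)\ln C+\ln2$. Therefore $u_y(S)$ scores at least $(x+v)/\sqrt{1+v}-o(x)$.

The difference between the two bounds is $(x-1)/\sqrt{1+v}-o(x)$. This is positive for large $C$, because $x\ge1+\varepsilon$ and $v\le\kappa$. ∎

Now fix $C$ so large that the probability in Lemma 2 is at least $1-\varepsilon$, and let $n\to\infty$.

**Step 1: The parameters satisfy Lemma 2.** Put $P=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ and $G_t=(I+\frac tJP)^{-1}$. Then $\|P\|\le\kappa$, $f_t=\operatorname{tr}(PG_t)$, and

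$$PG_t^2\preceq PG_{t-1}G_t=J(G_{t-1}-G_t).$$

Since $I-G_J=PG_J$, it follows that

$$\sum_t\operatorname{tr}(Q_t\Lambda)=a^2\sum_t\operatorname{tr}(PG_t^2)\le a^2Jf_J,\qquad p_t=a^2\operatorname{tr}(P^2G_t^2)\le a^2J(f_{t-1}-f_t).$$

The choice of $a$ gives

$$\sum_t\operatorname{tr}(Q_t\Lambda)\le\lambda+\sum_tq_t\le(1+\varepsilon)\sum_t\operatorname{tr}(Q_t\Lambda).$$

Because $p_t\le\kappa\operatorname{tr}(Q_t\Lambda)$, we obtain $v_s\le\kappa\nu_s$, and hence $K_s\le C^\kappa$. Telescoping also gives $\nu_s\le(1+\varepsilon)a^2Jf_{s-1}$.

Next, a left Riemann sum of a decreasing function yields

$$\frac1J\sum_{t=0}^{J-1}f_t\ge\int_0^1\operatorname{tr}\big[P(I+rP)^{-1}\big]\,dr=2\mathcal I_0.$$

So for large $n$ we have $N_s\le mf_{s-1}/\big(2J(1+\varepsilon)^5\ln C\big)$. Finally, $f_s\ge f_{s-1}/(1+\kappa/J)\ge f_{s-1}/(1+\varepsilon)$. Therefore

$$m\gamma_s^2=\frac{ma^2f_s^2}{N_s}\ge2(1+\varepsilon)^3a^2Jf_{s-1}\ln C\ge2(1+\varepsilon)^2\nu_s\ln C.$$

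We also record the orders of magnitude. By Assumption 2, $N_t\asymp n$, $a^2\asymp1/n$ and $p_t\asymp1$. Thus $\|A_t\|+\|Q_t\|\lesssim1/n$.

**Step 2: Regularity of the features.** Give each example its own copy of $\beta$. This does not change $\mathrm{Acc}$. For $j\in\mathcal B_t$, put $d_j=A_t\phi_j$. Call $\phi_i$ and $\xi_i$ the two *probes* owned by example $i$.

With probability tending to one, all of the following hold with error at most $n^{-1/4}$, simultaneously over all indices.

- (a) $\langle d_j,\omega\rangle\approx0$ for every probe $\omega$ not owned by $j$.
- (b) For $i\in\mathcal B_t$, we have $\langle d_i,\phi_i\rangle\approx\gamma_t$ and $\langle d_i,\xi_i\rangle\approx0$, and the variance $\sigma^2\|F\|^2/n$ on example $i$ is $\approx\lambda$.
- (c) Consider the sum of $\langle d_j,\omega\rangle\langle d_j,\omega'\rangle$ over those $j\in\mathcal B_t$ that own neither probe. It is $\approx p_t$ if both probes are $\phi_i$, $\approx q_t$ if both are $\xi_i$, and $\approx0$ if they are distinct.
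- (d) $N_t\|d_j\|^2\approx\operatorname{tr}Q_t$ for $j\in\mathcal B_t$, and $\sum_{j\ne l}\langle d_j,d_l\rangle^2\approx0$.

Indeed, each error is $O(n^{-1/2})$ in every $L^p$, and there are $O(n^2)$ of them. For (a), (b) and (d) this follows from (8). For (c), condition on the two probes. The sum has i.i.d. terms of order $1/n$, so by the Marcinkiewicz–Zygmund inequality it is within $O(n^{-1/2})$ of $\omega^TQ_t\omega'$. Then apply (8) to this form.

Fix any sequence of features satisfying (a)–(d). Only the labels, the fillers and $\Delta$ remain random. It suffices to work along subsequences on which $\lambda,p_t,q_t,\gamma_t$ converge and the $K_t$ are constant. We use the same symbols for the limits, which still satisfy the hypotheses of Lemma 2.

**Step 3: The interference is Gaussian.** For a probe $\omega$ owned by $i$, define

$$T_t(\omega)=\sum_{j\in\mathcal B_t\setminus\{i\}}z_j\langle d_j,\omega\rangle.$$

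*Claim.* Take any fixed number of distinct probes, which may vary with $n$. Then the vectors $T_t(\omega)$ converge jointly to independent centered Gaussians. Their covariances are $p_tI$ for probes $\phi_i$ and $q_tI$ for probes $\xi_i$. They are asymptotically independent of the labels and fillers of the owners.

We use induction on the batches. Suppose the claim holds for all batches before $s$. Given those batches, the targets $z_j$ with $j\in\mathcal B_s$ are independent and centered, with bounded moments of every order. The covariance of $z_j$ is a function $\mathsf M(S_j)$ of

$$S_j=W^{(s-1)}\phi_j=\sum_{t<s}T_t(\phi_j).$$

For $s=1$ we have $K_1=1$, so $\mathsf M\equiv I$. For $s>1$ we have $v_s>0$. The function $\mathsf M$ is then bounded, is continuous outside finitely many hyperplanes, and has mean $I$ under $\mathcal N(0,v_sI)$ by (6).

The induction hypothesis applies to every sequence of pairs $j\ne l$. Hence $\mathbb E\langle\mathsf M(S_j)-I,\mathsf M(S_l)-I\rangle\to0$ uniformly over such pairs. It follows that

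$$\sum_{j\in\mathcal B_s}c_j\big(\mathsf M(S_j)-I\big)\to0\quad\text{in }L^2 \tag{18}$$

for any deterministic weights with $\sum_j|c_j|=O(1)$ and $\max_j|c_j|\to0$.

Remove the owners' terms from the sums $T_s(\omega)$. They are negligible by (a). Condition on the earlier batches and on the owners' labels and fillers. Apply (18) with $c_j=\langle d_j,\omega\rangle\langle d_j,\omega'\rangle$ for the remaining $j$. By (a) and (c), the conditional covariances converge in probability to the claimed values.

Lyapunov's condition also follows from (a) and (c). So the conditional joint characteristic function converges in probability to the claimed deterministic limit. This proves the claim for batch $s$.

**Step 4: The norm constraint.** We have

$$\|W^{(J)}\|_F^2=\sum_j\|z_j\|^2\|d_j\|^2+2\sum_{j<l}\langle z_j,z_l\rangle\langle d_j,d_l\rangle.$$

The $z_j$ are martingale differences with bounded conditional second moments. The second sum therefore has second moment $\lesssim\sum_{j<l}\langle d_j,d_l\rangle^2$, which tends to zero by (d).

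Conditional independence and (18), with $c_j=1/N_t$, give $N_t^{-1}\sum_{j\in\mathcal B_t}\|z_j\|^2\to m$ in probability. By (d), $\|W^{(J)}\|_F^2\to m/(1+\varepsilon)$ in probability. So the rule returns $W^{(J)}$ with probability tending to one.

**Step 5: Decoding.** Take any sequence of examples $i\in\mathcal B_s$. When $W=W^{(J)}$,

$$Y_i=\langle d_i,\phi_i+\xi_i\rangle\,z_i+S_i+\Big[\sum_{t\ge s}T_t(\phi_i)+\sum_tT_t(\xi_i)+\Delta F\Big].$$

By (b), the claim and the continuous mapping theorem, the pair $(y_i,Y_i)$ converges in law to the pair $(y,Y)$ of Lemma 2, with parameters $(\gamma_s,v_s,\nu_s,K_s)$. Strictly correct decoding is an open event. Its probability therefore has lower limit at least $1-\varepsilon$.

This holds for every sequence of examples and of regular features. Averaging proves the theorem. ∎

#### A.1.5 Proof of Corollary 1

The upper bound is Theorem 1.

For the lower bound, put $C'=C\lceil(m/C)\ln C\rceil$. Then $\ln C'\sim\ln C$ and $\ln C'\ll m\ll C'$, so Method 2 gives a good family with $C'$ classes. Append to each label an independent uniform element of $[C'/C]$, which the decoder discards after decoding.

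Train on the first $\min\{N,\lfloor(1+\varepsilon)^{-6}m\mathcal I/\ln C'\rfloor\}$ examples. For large $C$, Theorem 2 gives

$$\liminf_n\mathrm{Acc}^*\ge(1-\varepsilon)\min\Big\{1,\ \frac{\ln C}{(1+\varepsilon)^6R\ln C'}\Big\}.$$

Let $C\to\infty$ and then $\varepsilon\to0$. ∎

### A.2 Limitation

The hidden layers are noisy but are not trained on the labels, and the labels are random. The results do not identify the best code for a task with structured labels. Corollary 1 takes the width to infinity before the number of classes, and we give no finite-size guarantee or experiments.

As in [2], the decoder is free of errors. Its codebook has $C^{\kappa+1+o(1)}$ words, a number that does not depend on the width but is large when $\sigma$ is small. Theorem 1 holds for all $C$ and $m$, but we prove it tight only in the range of Corollary 1. We prove that classical ECOCs are suboptimal only when $m\gg C\ln C$.
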